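# Unconditional Lower Bounds for Nash Propagation Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for the table-passing phase of NashProp, the message-passing algorithm of (Ortiz and Kearns 2002) for graphical games. On two-action games with degree bound $k\ge3$ and $n\ge k+5$ players, with resolution $\tau$ and tolerance $\epsilon$ satisfying $\tau\le\epsilon\le1/100$, the phase can take $\Omega(nk/\epsilon^2)$ rounds. The known bound $O(nk/\tau^2)$ is therefore tight when $\tau=\Theta(\epsilon)$.

Our main results concern $m$-action games on one fixed five-vertex graph, for large $m$ and $m^{-c}\le\epsilon\le\epsilon_0$, where $c,\epsilon_0>0$ are absolute constants. Table passing can then take $m^{\Omega(\log m/\epsilon^2)}$ rounds. Moreover, if $\epsilon$ is constant or a suitably regular function of $m$, *every* deterministic algorithm needs that much time to compute one entry of the limit tables, even if it may use any tolerance between $0$ and $\epsilon$. This requires no complexity assumption, and it matches the sampling upper bound up to the constant in the exponent.

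## 1 Introduction

Graphical games (Kearns et al. 2001) describe populations in which each payoff depends on only a few players, and they invite algorithms modeled on probabilistic inference. NashProp (Ortiz and Kearns 2002) is the counterpart of loopy belief propagation. In its first phase, neighbors exchange binary tables and delete pairs of strategies that have no local support. In its second, they search the remaining pairs for an equilibrium. The first phase is a form of arc consistency (see also Soni et al. 2007). It always converges and loses no equilibrium. For two actions it takes $O(nk/\tau^2)$ rounds, although about a dozen often sufficed in the original experiments.

Two questions follow. Can the round bound be improved? And does the first phase remain efficient with $m$ actions? Sampling (Althöfer 1994; Lipton et al. 2003) gives tables of size $m^{O(\log m/\epsilon^2)}$ at bounded degree. One might hope that a better discretization, or a different algorithm, reaches the same limit in polynomial time.

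Earlier lower bounds leave both questions open. Exact tables on trees can be exponentially large (Elkind et al. 2006), but discretization removes that difficulty. Arc consistency can be slow on general constraints (Berkholz and Verbitsky 2013), but the constraints of a game are multilinear and are enforced only up to $\epsilon$. Quasi-polynomial lower bounds are known for the different problem of finding an approximate equilibrium of a two-player game (Rubinstein 2016). Recently, (Golowich 2026) obtained $m^{(\log m/\epsilon^2)^{1-o(1)}}$ for that problem. These last two bounds rest on unproved conjectures about PPAD.

In this work, we first show that the two-action round bound is optimal in all three parameters when $\tau$ is a constant fraction of $\epsilon$ (Theorem 3). We then show that on the complete bipartite graph $K_{2,3}$, for the range of $\epsilon$ given in the abstract, the exponent $\log m/\epsilon^2$ is optimal up to a constant factor. This holds for the number of rounds (Theorem 10), and unconditionally for the running time of any deterministic algorithm that approximates the limit tables (Theorem 11). All three theorems concern the tables. They do not bound the cost of finding one equilibrium by other means.

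The many-action proof stores $\Theta(\log^2m/\epsilon^2)$ bits in a single mixed strategy and runs an alternating Turing machine on them. The obstacle is that every message admits fresh error, while the memory must last for a number of rounds exponential in its size. We make the best-response conditions themselves correct the errors.

Several ingredients come from elsewhere. The time hierarchy theorem was applied to local consistency by (Berkholz 2013), building on (Adachi et al. 1984), with a polynomial bound for each fixed level of consistency. Packing blocks of bits into actions follows (Aaronson et al. 2014; Babichenko et al. 2016). Hadamard-type constructions were used to reach $1/\epsilon^2$ by (Golowich 2026), whose Lemma 4.1 our balance tests closely parallel. Self-correcting storage goes back to (Taylor 1968), and our code and its analysis are of the kind in (Tanner 1981; Sipser and Spielman 1996). We flatten vectors by random signs and a Hadamard transform as in (Ailon and Chazelle 2009).

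## 2 Preliminaries

A *graphical game* has $n$ players, who are the vertices of a graph of maximum degree at most $k$. Each has $m$ actions and a payoff in $[0,1]$ that depends on his own action and those of his neighbors. Payoffs are listed explicitly. The *regret* of a mixed strategy is the largest gain available by deviating from it, and an *$\epsilon$-best response* has regret at most $\epsilon$. Logarithms are to base 2.

Fix a tolerance $\epsilon\ge0$ and a set $\Gamma$ of mixed strategies containing the pure ones. The table that $V$ sends to a neighbor $W$ in round $r$ has an entry $T^r_{\epsilon,\Gamma}(w,v)$ for all $w,v\in\Gamma$. In round 0 all entries are 1. We set $T^{r+1}_{\epsilon,\Gamma}(w,v)=1$ exactly when the other neighbors $U_i$ of $V$ have strategies $u_i\in\Gamma$, called a *witness*, such that

1. $T^r_{\epsilon,\Gamma}(v,u_i)=1$ for every $i$; and
2. $v$ is an $\epsilon$-best response to $w$ and the $u_i$.

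We omit $\Gamma$ when it contains all mixed strategies. By induction, entries are nonincreasing in $r$ and nondecreasing in $\epsilon$ and $\Gamma$. Their limits as $r\to\infty$ form the *limit tables* $T^*_{\epsilon,\Gamma}$. If $\Gamma$ is finite, these are reached within $nk|\Gamma|^2$ rounds, since that number bounds the total number of entries.

## 3 Two Actions: Rounds of Table Passing

In this section a strategy is the probability of playing action 1, and $\Gamma$ consists of the multiples of $\tau$. We assume that $1/\tau$ is an integer and $\tau\le\epsilon\le1/100$, and we drop the subscripts on $T$. The plan is to treat the two indices of a table as counters that travel around the graph.

Take a simple graph and orient its edges. Designate some paths $W\to V\to U$ as *turns*, so that every edge is the second edge of some turn. Give each edge $W\to V$ a label $d\in\{-1,0,1\}$, and put $\sigma_{WV}=(d+\frac12)\tau$. If $Z$ is the set of neighbors of $V$ who play action 0, define

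$$
F=\begin{cases}
0 & Z=\emptyset,\\
1-\sigma_{WV} & Z=\{W\}\text{ and }W\to V,\\
-1 & Z=\{U\}\text{ and }V\to U,\\
-\sigma_{WV} & Z=\{W,U\}\text{ and }W\to V\to U\text{ is a turn},\\
1&\text{otherwise.}
\end{cases}
$$

With $\Delta=\epsilon+F/2$, player $V$ receives $(1+\Delta)/2$ for action 1 and $(1-\Delta)/2$ for action 0. Thus every $v$ is an $\epsilon$-best response if $-4\epsilon\le\mathbf E F\le0$, and $v=1$ is a best response if $\mathbf EF\ge0$. If $W\to V\to U$ is a turn and all other neighbors of $V$ play 1, then $\mathbf EF$ equals

$$f(w,u)=u-w-\sigma_{WV}(1-w).$$

We first check that the edges not carrying the counters impose no constraint.

**Lemma 1** *In every round, a table sent along the orientation of an edge is identically 1. A table sent against the orientation has $T^r(w,1)=1$ for all $w$.*

**Proof:** We prove both claims together by induction on $r$. They hold in round 0. By the induction hypothesis, giving any neighbor the strategy 1 satisfies Condition 1.

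For the second claim, let $W\to V$, and let all other neighbors of $V$ play 1. Then $\mathbf EF=(1-w)(1-\sigma_{WV})\ge0$, so $v=1$ is a best response.

For the first, let $V\to U$ and fix any $u,v$. Choose a turn $W\to V\to U$, and let the remaining neighbors play 1. By induction, every $w$ satisfies Condition 1. We have $f(0,u)\ge-2\tau$ and $f(1,u)\le0$, and one grid step in $w$ changes $f$ by at most $2\tau$. So some grid point $w$ has $-2\tau\le f(w,u)\le0$, and this gives a witness. $\square$

Let $H=\lfloor1/(32\epsilon)\rfloor$, and call a strategy *low* if it is at most $H\tau$. A low $v$ satisfies $v\le1/32$ and $\epsilon v\le\tau/32$.

**Lemma 2** *Let $W\to V$ have label $d$, and let $w,v$ be low.*

*(i) If $W\to V\to U$ is a turn, $u=w+d\tau\ge0$ and $T^r(v,u)=1$, then $T^{r+1}(w,v)=1$.*

*(ii) If $T^{r+1}(w,v)=1$, then $T^r(v,u)=1$ for some turn $W\to V\to U$ and some $u\le w+d\tau$.*

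**Proof:** Note that $f(w,w+d\tau)=-\tau/2+\sigma_{WV}w$ and $|\sigma_{WV}w|\le3\tau/64$. Part (i) follows from Lemma 1 by letting the other neighbors play 1.

For (ii), fix a witness. Condition 2 gives $(1-v)(\epsilon+\mathbf EF/2)\le\epsilon$, so

$$\mathbf EF\le 2\epsilon v/(1-v)<\tau/8.\tag{1}$$

Suppose that every neighbor other than $W$ lies in $Z$ with probability $p_i<3/4$. An odd number of them then lie in $Z$ with probability $\frac12(1-\prod_i(1-2p_i))\le3/4$. When $W\in Z$, we have $F\ge0.98$ if that number is even, and $F\ge-0.02$ in any case. Since $F\ge-1$ always, $\mathbf EF\ge\frac{31}{32}(0.23)-\frac1{32}>\frac18$, contradicting (1).

Hence some neighbor $U\ne W$ has $u\le1/4$, and the event $\{W,U\}\subseteq Z$ has probability above $2/3$. If $W,V,U$ did not form a turn, then $F=1$ on this event and $\mathbf EF>1/3$. So they form a turn. By independence, the same argument shows that the mean of $F$ exceeds $1/3$ conditional on some third neighbor lying in $Z$.

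By (1), the mean of $F$ conditional on no third neighbor lying in $Z$ must be below $\tau/8$. That mean is $f(w,u)$. As $u$ is a multiple of $\tau$, this forces $u\le w+d\tau$. $\square$

**Theorem 3** *Let $k\ge3$, $n\ge k+5$ and $\tau\le\epsilon\le1/100$, with $1/\tau$ an integer. There is a two-action game with $n$ players and maximum degree at most $k$ on which table passing takes $\Omega(nk/\epsilon^2)$ rounds to converge.*

**Proof:** Let $h=\lfloor(k-1)/2\rfloor$. Place $n-5$ vertices on a circle and join each to the $h$ nearest on either side. Take an Euler tour, and delete its last one or two edges so as to leave a trail of odd length. Its endpoints are distinct. Attach a new first vertex $A$ and a new last vertex $B$. The resulting trail $P$ has odd length $L\ge(n-5)h$. Orient it from $A$ to $B$, and give its edges label 0.

Now add two return paths: $B\to C\to D\to A$ with labels $-1,1,0$, and $B\to E\to A$ with labels $0,-1$. All degrees are at most $k$. The turns are the pairs of consecutive edges on the two closed trails so formed.

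Write table indices in units of $\tau$. By Lemma 2, following a turn out of an edge with label $d$ replaces $(a,b)$ by $(b,a+d)$, possibly with a loss in the new value. A lap that starts on the first edge of $P$ therefore acts as

$$(a,b)\mapsto(a+1,b-1)\ \text{ through }C,\qquad (a,b)\mapsto(b,a-1)\ \text{ through }E,$$

again with possible losses. Start from $(0,H)$. The only increment directly follows a decrement, so the sum never exceeds $H$ and all values stay low.

Every lap decreases $(a+b,b)$ lexicographically. The number of laps is thus bounded, and Lemma 2(ii) shows that the starting entry is eventually deleted. On the other hand, $j$ lossless laps through $C$ and one through $E$ take $(0,j)$ to $(0,j-1)$. This gives a run of at least $H^2/2$ laps. By Lemma 2(i), the entry lasts for at least $LH^2/2=\Omega(nk/\epsilon^2)$ rounds. $\square$

For fixed $k$, both the resolution used by Ortiz and Kearns and the coarser one of (Ortiz 2014) have $\tau=\Theta(\epsilon)$, so the worst case is $\Theta(n/\tau^2)$ rounds. In general a factor $O((\epsilon/\tau)^2)$ remains between the two bounds.

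## 4 Many Actions: Approximate Tables

From now on, let

$$\Lambda=(\log m)^2/\epsilon^2,\qquad\text{so that}\qquad 2^{\Lambda}=m^{\log m/\epsilon^2}.$$

Let $\Gamma_s$ be the set of strategies whose probabilities are multiples of $1/s$. The following is the standard sampling argument, applied to the tables.

**Lemma 4** *If $s>2(k+1)^2\ln(2(k+1)m)/\epsilon^2$, then $T^r_0(w,v)\le T^r_{\epsilon,\Gamma_s}(w,v)$ for all $r$ and all pure $w,v$.*

**Proof:** Unfold $T_0^r(w,v)=1$ into a finite tree of witnesses. At a node subject to Condition 2, the gain from deviating to a given action is a multilinear function of at most $k+1$ strategies, with values in $[-1,1]$. Each strategy enters at most $(k+1)m$ such gains.

Replace the strategies one at a time by empirical distributions of $s$ samples. By Hoeffding's inequality and a union bound, each replacement can be chosen to move every gain by at most $\epsilon/(k+1)$. All gains end up at most $\epsilon$, and pure strategies are unchanged. $\square$

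This suggests a problem that does not depend on any discretization. In the **$\epsilon$-table problem** we are given a game, an edge, and pure strategies $w,v$ for its endpoints. We must answer 1 if $T^*_0(w,v)=1$, and 0 if $T^*_\epsilon(w,v)=0$. Otherwise either answer is allowed.

By Lemma 4, NashProp on $\Gamma_s$ solves this problem. Since $|\Gamma_s|\le m^s$, on a fixed graph it uses $2^{O(\Lambda)}$ rounds, and time $2^{O(\Lambda)}$ times a polynomial in the input length. The remaining sections match both bounds.

## 5 Simulation: From Tests to Games

We shall meet two kinds of system in which a *move* leads from one state to a pair of states. In both, every state *survives* 0 steps, and a state survives $r+1$ steps if some move leads to two states that each survive $r$ steps. It *survives forever* if it survives $r$ steps for every $r$.

A *test system* has a finite set of *controls*. Each control $c$ has a finite nonempty set $A_c$ of *records* and a set of *options*, which are ordered pairs of controls. Each ordered pair $(c,c')$ has a list of *tests* $B:A_c\times A_{c'}\to[-1,1]$, extended bilinearly to distributions. The *size* of the system is the total number of controls, records and tests.

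A state is a pair $(c,x)$, where $x$ is a distribution on $A_c$. At tolerance $\eta$, there is a move from $(c,x)$ to $(c_1,x_1),(c_2,x_2)$ if $(c_1,c_2)$ is an option of $c$ and $B(x,x_h)\le\eta$ for $h=1,2$ and all tests $B$ of $(c,c_h)$. A distinguished control with a single record defines the start state.

**Lemma 5** *A test system can be converted in polynomial time into a game on $K_{2,3}$, with a number of actions polynomial in its size, and a pair of pure strategies $(w_0,v_0)$ on an edge, such that for all $r$:*

*(i) if the start state survives $r$ steps at tolerance 0, then $T^{2r}_0(w_0,v_0)=1$;*

*(ii) if $\epsilon\le1/32$ and $T_\epsilon^{2r}(w_0,v_0)=1$, then the start state survives $r$ steps at tolerance $16\epsilon$.*

**Proof:** Two *referees* $R_0,R_1$ are each adjacent to three *carriers*. We specify payoffs in $[-1,1]$, to be rescaled to $[0,1]$. In our units an $\epsilon$-best response thus has regret at most $2\epsilon$.

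A *tag* is a tuple $(i,c_1,c_2,h)$, where $i\in\{0,1\}$, $h\in\{1,2\}$ and $c_1,c_2$ are controls. It is *addressed to* $R_i$, and its control is $c_h$. A carrier either *quits*, or plays a tag together with a record of that tag's control. He receives 1 if he quits and some referee does not accept, and 0 otherwise.

Referee $R_i$ has an action *accept*, which pays 0. His other actions are *objections*. Take any carrier $W$ and any tag $\theta$ addressed to $R_i$, with control $c$. Let $U_1,U_2$ be the other carriers in a fixed order. For each option $o=(c_1,c_2)$ of $c$, put $\theta^o_h=(1-i,c_1,c_2,h)$. We include the following objections, which pay 0 except as stated.

- One objection pays 1 if $W$ plays tag $\theta$ and there is no option $o$ of $c$ for which $U_1,U_2$ play tags $\theta_1^o,\theta_2^o$.
- For each $o$, $h$ and test $B$ of $(c,c_h)$, one objection pays $B(a,a')$ if $W$ plays $(\theta,a)$ and $U_h$ plays $(\theta_h^o,a')$.

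Let $v_0$ be acceptance by $R_0$. Let $w_0$ be a tag addressed to $R_0$ with the start control, together with its record.

For (i), suppose $(c,x)$ survives $r$ steps. We claim that $T_0^{2r}(w,\text{accept})=1$ in the table from $R_i$ to $W$ whenever $w$ plays a single tag, addressed to $R_i$ with control $c$, and draws its record from $x$. For the induction step, take a surviving move with option $o$, and let $U_h$ play $\theta_h^o$ with a record drawn from $x_h$. Objections of $R_i$ belonging to $(W,\theta)$, where $\theta$ is the tag played, have expected payoff at most 0. All his other objections pay 0. So acceptance is a best response. By induction, $R_{1-i}$ may accept in the witness for each $U_h$, and a carrier is indifferent when both referees accept. This proves the claim.

For (ii), say that strategies $(w,v)$ for $W$ and $R_i$ *hold* $(c,x)$ if:

- $v$ accepts with probability at least $1/2$; and
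- $w$ gives probability at least $1/2$ to a tag addressed to $R_i$ with control $c$, and $x$ is the distribution of the record given that tag.

We claim that $T_\epsilon^{2r}(w,v)=1$ then implies that $(c,x)$ survives $r$ steps.

For the induction step, let $u_1,u_2$ witness $T^{2r+2}_\epsilon(w,v)=1$. The referee's regret is at least half the expected payoff of any objection, so each objection pays at most $4\epsilon$. Let $p_h(o)$ be the probability of $\theta_h^o$ under $u_h$. The first objection gives

$$\textstyle\sum_o p_1(o)p_2(o)\ge1-8\epsilon\ge3/4.$$

Hence some $o$ has $p_1(o)\ge3/4$, and for this $o$ we have $p_2(o)\ge1/2$. Let $x_h$ be the distribution of the record under $u_h$, given $\theta_h^o$. The other objections give $B(x,x_h)\le16\epsilon$ for every test, so we have a move.

Finally, $T_\epsilon^{2r+1}(v,u_h)=1$ has a witness $v_h$ for $R_{1-i}$, with $T^{2r}_\epsilon(u_h,v_h)=1$. Carrier $U_h$ quits with probability at most $1/2$, so his regret is at least half the probability that $v_h$ objects. That probability is therefore at most $4\epsilon$. Thus $(u_h,v_h)$ holds $(c_h,x_h)$, and the induction hypothesis applies. $\square$

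## 6 Simulation: Self-Correcting Memory

We now design tests that preserve $\ell^2t/4$ bits indefinitely at tolerance $\Theta(1/\sqrt t)$, using records of $O(\ell)$ bits. Here $\ell\ge4$ is a power of 2 and $t\ge4$ is a power of 4. Eventually $\ell=\Theta(\log m)$ and $t=\Theta(1/\epsilon^2)$.

Let $J$ and $I$ be the coordinate spaces over $\mathbb F_2$ of sizes $\ell$ and $t$, and let $E=J\times I$. An *array* is a real function on $J\times E$, and a *sign array* has values $\pm1$. Inner products and norms are defined by averages rather than sums, and $\|\cdot\|$ is the 2-norm. Put $\operatorname{dist}(X,X')=\frac12\|X-X'\|_1$, which for signs is the relative Hamming distance. We write binary codes with signs, so that a linear code is closed under pointwise products.

Given a linear code $\mathcal K\subseteq\{\pm1\}^J$ and elements $g_j\in E$ for $j\in J$, define

$$X^\sharp(j,e)=X(j,e+g_j),\qquad \operatorname{def}(S)=\operatorname{avg}_e\operatorname{dist}(S(\cdot,e),\mathcal K).$$

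The map $\sharp$ is an involution that preserves distances. Let $\mathcal Z$ be the linear code of sign arrays $Z$ with $Z^\sharp=Z$ and $\operatorname{def}(Z)=0$.

**Lemma 6** *There is an absolute constant $c_0>0$ such that, if $\log(\ell t)\le c_0\ell$, we can choose $\mathcal K$ and the $g_j$ in time $2^{O(\ell)}$ with the following properties. The code $\mathcal Z$ has dimension at least $\ell^2t/4$. If $Z\in\mathcal Z$ and $S$ is a sign array with $\operatorname{dist}(S,Z)\le10^{-4}$, then*

$$\operatorname{dist}(S,Z)\le2\operatorname{def}(S)+2\operatorname{def}(S^\sharp).$$

**Proof:** Suppose $0\in\mathcal B\subseteq\mathbb F_2^\ell$ and $2^D|\mathcal B|\le2^\ell$. We can greedily find a $D$-dimensional subspace meeting $\mathcal B$ only in 0, by choosing each basis vector outside the sum of $\mathcal B$ and the current span.

Put $\kappa=1/25$ and $\lambda=\kappa/8$. The Hamming ball of radius $\kappa\ell$ has at most $2^{\ell/4}$ points, so we obtain $\mathcal K$ of dimension $3\ell/4$ and relative distance above $\kappa$. There are at most $2^{\ell+1}\exp(-\lambda^2\ell/2)$ words whose signs have mean outside $[-\lambda,\lambda]$. With $c_0=\lambda^2/4$, we obtain a subspace of dimension $\log(\ell t)$ whose nonzero words avoid them. Let the $g_j$ be the columns of its generator matrix.

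Every nontrivial character of $E$ is then an eigenfunction of $\phi\mapsto\operatorname{avg}_j\phi(\cdot+g_j)$, with eigenvalue in $[-\lambda,\lambda]$. Hence for $P,Q\subseteq E$ of density at most $\delta$,

$$\Pr_{j,e}[\,e\in Q,\ e+g_j\in P\,]\le\delta^2+\lambda\delta.\tag{2}$$

An array has $\ell^2t$ positions. The condition $Z^\sharp=Z$ imposes at most $\ell^2t/2$ linear equations, and $\operatorname{def}(Z)=0$ imposes $\ell^2t/4$. This gives the dimension.

Now let $\mu=\operatorname{dist}(S,Z)\le10^{-4}=\kappa^2/16$. Let $Q$ be the set of $e$ with $\operatorname{dist}(S(\cdot,e),Z(\cdot,e))>\kappa/2$, and define $P$ in the same way from $S^\sharp$. Both have density at most $2\mu/\kappa$.

For $e\notin Q$, the word $Z(\cdot,e)$ is a nearest codeword to $S(\cdot,e)$. So the positions $(j,e)$ where $S\ne Z$ and $e\notin Q$ have density at most $\operatorname{def}(S)$. Likewise, those where $S\ne Z$ and $e+g_j\notin P$ have density at most $\operatorname{def}(S^\sharp)$. By (2), the remaining disagreements have density at most $4\mu^2/\kappa^2+2\lambda\mu/\kappa\le\mu/2$. Adding the three bounds proves the inequality. $\square$

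Fix the constants[1] $M=10^{12}$, $\nu=M^{-4}$ and $\xi=10^{-5}$. We use two kinds of record, each with an *index* in $E$.

- A *data record* is $(e,\zeta)$, with $e\in E$ and $\zeta\in\mathcal K$. A distribution $x$ on data records defines the array $X(j,e)=\mathbf E[\zeta_j\mid e]$.
- A *certificate record* is $((j,b),q)$, with $(j,b)\in E$ and $q\in[-M,M]^J$, whose coordinates are multiples of $1/M$. A distribution $y$ on these defines the array $Y(j,f,b)=\mathbf E[q_f\mid(j,b)]$.

For an index of probability zero, we use an arbitrary record with that index. For any sign array $S$, we have

$$\operatorname{dist}(X,S)=\operatorname{avg}_e\mathbf E[\operatorname{dist}(\zeta,S(\cdot,e))\mid e]\ \ge\ \operatorname{def}(S).\tag{3}$$

A direct comparison of two data distributions would be too weak, since two independent records rarely concern the same position. We instead compare each with a certificate that stores a transform of the array.

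Let $\Sigma\subseteq\{\pm1\}^I$ be a multiset of $t^4$ vectors whose coordinates are unbiased and 4-wise independent. (Take one bit of the values of each polynomial of degree at most 3 over $\mathbb F_t$.) For $\sigma\in\Sigma$, define an isometry of arrays by

$$(\Phi_\sigma X)(j,f,b)=t^{-1/2}\sum_{a\in I}(-1)^{a\cdot b}\sigma_aX(j,f,a).$$

For random $\sigma\in\Sigma$, a sum $\chi=\sum_a\sigma_a\gamma_a$ has $\mathbf E\chi^2=\sum_a\gamma_a^2$ and $\mathbf E\chi^4\le3(\mathbf E\chi^2)^2$. Hölder's inequality then gives $\mathbf E|\chi|\ge(\mathbf E\chi^2/3)^{1/2}$.

A *reading* is a map $X\mapsto\tilde X$ of the form $\tilde X(j,e)=D(j,e)X(j,e+s_j)$, for a fixed sign array $D$ and fixed shifts $s_j\in E$. The *comparison* for a given reading and a given $\sigma$ consists of the following tests on a data record $(e,\zeta)$ and a certificate record $((j,b),q)$.

- **Balance**, applied to each record, for all $\sigma'\in\Sigma$ and $\omega\in\{\pm1\}^J$. If the record has index $(f,a)$, the value is $\omega_f\sigma'_a-\operatorname{avg}_{f',a'}\omega_{f'}\sigma'_{a'}$.
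- **Energy.** The value is $\operatorname{avg}_fq_f^2-1$.
- **Agreement.** With $(f,a)=e+s_j$, the value is
$$(1-4/M)/\sqrt t-D(j,f,a)\,\zeta_j\,(-1)^{a\cdot b}\sigma_a\,q_f.$$

We also use the **zero test** on a data record, with value $\operatorname{dist}(\zeta,\mathbf 1)$. All of these values lie in $[-M^2,M^2]$. A test is *passed exactly* if its expectation is at most 0, and *nearly passed* if its expectation is at most $\nu/\sqrt t$.

**Lemma 7** *(i) For every sign array $Z$ there are $\sigma$ and $y$ such that, for any reading, the comparison with $y$ is passed exactly by every $x$ that has a uniform index and $\tilde X=Z$.*

*(ii) For every $\sigma$ and $y$ there is a sign array $S$ such that, for any reading, every $x$ that nearly passes the comparison with $y$ has $\operatorname{dist}(\tilde X,S)\le\xi$.*

*(iii) If $x$ nearly passes the balance and zero tests, then $\operatorname{dist}(X,\mathbf 1)\le\xi$.*

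**Proof:** Let $\rho$ and $\rho'$ be the densities of the indices under $x$ and $y$, relative to the uniform distribution on $E$. Put $\hat X(j,e)=\rho(e+s_j)\tilde X(j,e)$ and $\hat Y(j,f,b)=\rho'(j,b)Y(j,f,b)$. The product subtracted in the agreement test has expectation

$$\frac1{(\ell t)^2}\sum_{j,f,a,b}\hat X(j,f,a)(-1)^{a\cdot b}\sigma_a\hat Y(j,f,b)=\frac{\langle\Phi_\sigma\hat X,\hat Y\rangle}{\sqrt t}.\tag{4}$$

For (i), choose $\sigma$ so that the entries of $\Phi_\sigma Z$ have average fourth power at most 3. Obtain $Y$ by clipping these entries to $[-M,M]$ and rounding them toward zero to multiples of $1/M$. Let $y$ be uniform on the records $((j,b),Y(j,\cdot,b))$. The balance and energy tests are passed exactly. The product of an entry $\gamma$ with its rounded value is at least $\gamma^2-|\gamma|/M-\gamma^4/M^2$. Hence $\langle\Phi_\sigma Z,Y\rangle\ge1-4/M$, and by (4) the agreement test is passed exactly.

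For (ii), let $\alpha_f=\|\rho(f,\cdot)-1\|$ and $\beta_j=\|\rho'(j,\cdot)-1\|$. Choosing $\omega$ to match signs, the balance tests give

$$\operatorname{avg}_f\big|\operatorname{avg}_a\sigma'_a(\rho(f,a)-1)\big|\le\nu/\sqrt t\qquad\text{for every }\sigma'\in\Sigma.$$

Averaged over $\sigma'$, the left side is at least $\operatorname{avg}_f\alpha_f/\sqrt{3t}$. The same argument applies to $y$, so

$$\operatorname{avg}_f\alpha_f\le2\nu,\qquad\operatorname{avg}_j\beta_j\le2\nu.\tag{5}$$

In particular $\|\rho'-1\|_1\le2\nu$. The energy test and Jensen's inequality now give $\|Y\|^2\le1+\nu+2M^2\nu\le1+1/M$.

Next we remove the densities from (4). The map $\Phi_\sigma$ acts isometrically on each fiber $(j,f,\cdot)$. On that fiber,

$$\|\tilde X\|\le1,\quad\|\hat X-\tilde X\|\le\alpha_{f+s'_j},\quad\|\hat Y-Y\|\le M\beta_j,\quad\|\hat Y\|\le M(1+\beta_j),$$

where $s_j'$ is the $J$-component of $s_j$. Apply Cauchy–Schwarz on each fiber, and average first over $f$ and then over $j$. By (5),

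$$|\langle\Phi_\sigma\hat X,\hat Y\rangle-\langle\Phi_\sigma\tilde X,Y\rangle|\le2\nu M(1+2\nu)+2\nu M\le6M\nu.$$

Let $G=\Phi_\sigma^{-1}Y$. The agreement test gives $\langle\tilde X,G\rangle\ge1-4/M-\nu-6M\nu\ge1-5/M$. Since $\|\tilde X\|\le1$ and $\|G\|^2\le1+1/M$, it follows that $\|\tilde X-G\|^2\le11/M$.

Let $S$ be the sign of $G$, with $+1$ at zeros. It depends only on $\sigma$ and $y$. Since $|\tilde X|\le1$ pointwise, $\langle G,S\rangle\ge\langle G,\tilde X\rangle$. Therefore

$$\langle\tilde X,S\rangle\ge\langle G,S\rangle-\|\tilde X-G\|\ge1-5/M-\sqrt{11/M},$$

and $\operatorname{dist}(\tilde X,S)=\frac12(1-\langle\tilde X,S\rangle)\le\xi$.

For (iii), the zero test and the first bound in (5) give $\operatorname{dist}(X,\mathbf 1)\le\nu+2\nu\le\xi$. $\square$

Our memory supports only two operations: adding a fixed vector and testing for zero. Accordingly, a *flip machine* with $N$ bits has a finite set of *locations*, some of them *guarded*. Each location $p$ has a vector $d_p\in\mathbb F_2^N$ and a set of options, which are pairs of locations. A state is $(p,z)$ with $z\in\mathbb F_2^N$, and the start state is $(p_0,0)$. An option $(p_1,p_2)$ of $p$ gives a move to the two states $(p_h,z+d_{p_h})$, provided that $z+d_{p_h}=0$ for each guarded $p_h$.

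**Lemma 8** *There are absolute constants $c_1,\epsilon_0>0$ such that the following holds for all large $m$ and $m^{-c_1}\le\epsilon\le\epsilon_0$. A flip machine with at most $c_1\Lambda$ bits and $\Lambda^3$ locations can be converted, in time polynomial in $m$, into an $m$-action game on $K_{2,3}$ and a pure pair $(w_0,v_0)$ such that:*

*(i) if the start state survives $r$ steps, then $T_0^r(w_0,v_0)=1$;*

*(ii) if $T^*_\epsilon(w_0,v_0)=1$, then the start state survives forever.*

**Proof:** Suppose for now that Lemma 6 applies and $N\le\ell^2t/4$. By Gaussian elimination, find an injective linear encoding $z\mapsto Z_z$ into $\mathcal Z$. Thus $Z_{z+z'}=Z_zZ_{z'}$ and $Z_0=\mathbf 1$. Build a test system with three kinds of control.

- The start control has the option $(p_0,p_0)$. The balance and zero tests are applied to the new record.
- Each location $p$ is a control with data records. Its options are $((p,\sigma),(p,\sigma))$ for $\sigma\in\Sigma$. The tests from $p$ to $(p,\sigma)$ are the comparison for $\sigma$ and the reading $X^\sharp$.
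- Each $(p,\sigma)$ is a control with certificate records. Its options are those of $p$ in the machine. The tests from $(p,\sigma)$ to $p'$ are the comparison for $\sigma$ and the reading $XZ_{d_{p'}}$, together with the zero test if $p'$ is guarded.

Divide all test values by $M^2$. Nearly passing then corresponds to the tolerance $\eta=M^{-6}/\sqrt t$.

Represent the memory $z$ by the uniform distribution on the records $(e,Z_z(\cdot,e))$. In a move of the machine from $(p,z)$, the readings of the old memory and of both new memories all equal $Z_z$. By Lemma 7(i), the move is reproduced by two steps of the test system at tolerance 0. So if the machine's start state survives $r$ steps, that of the system survives $2r+1$.

Conversely, we claim that $(p,z)$ survives $r$ steps whenever $\operatorname{dist}(X,Z_z)\le5\xi$ and $(p,x)$ survives $2r$ steps at tolerance $\eta$. For the induction step, follow a surviving move to a certificate state $((p,\sigma),y)$, and then one to states $(p_1,x_1),(p_2,x_2)$. Write $d_h=d_{p_h}$. Lemma 7(ii) gives a single sign array $S$ with

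$$\operatorname{dist}(X,S^\sharp)\le\xi\qquad\text{and}\qquad\operatorname{dist}(X_h,SZ_{d_h})\le\xi\quad(h=1,2).$$

Since $Z_z^\sharp=Z_z$, the first inequality gives $\operatorname{dist}(S,Z_z)\le6\xi\le10^{-4}$. By (3) and the linearity of $\mathcal K$, we also have $\operatorname{def}(S^\sharp)\le\xi$ and $\operatorname{def}(S)=\operatorname{def}(SZ_{d_1})\le\xi$. Lemma 6 therefore improves the distance to $\operatorname{dist}(S,Z_z)\le4\xi$. Hence

$$\operatorname{dist}(X_h,Z_{z+d_h})\le5\xi,$$

which is the bound we started with.

If $p_h$ is guarded, Lemma 7(iii) gives $\operatorname{dist}(\mathbf 1,Z_{z+d_h})\le6\xi$. Lemma 6, applied to the sign array $\mathbf 1$, then forces $z+d_h=0$. So the machine's move is legal, and the claim follows by induction. By Lemma 7(iii), it applies with $z=0$ after the system's first move.

It remains to choose parameters and apply Lemma 5. If there are $P$ locations, the resulting game has at most $(Pt2^\ell)^C$ actions per player, for an absolute constant $C$. Let $\ell$ be the largest power of 2 not exceeding $(\log m)/(2C)$. Let $t$ be the largest power of 4 with $16\epsilon\le M^{-6}/\sqrt t$, and choose $\epsilon_0$ so that $t\ge4$.

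Then $\ell^2t=\Theta(\Lambda)$, $t\le m^{2c_1}$ and $P\le m^{6c_1}\log^6m$. For small enough $c_1$ and large $m$, we get

$$\log(\ell t)\le c_0\ell,\qquad c_1\Lambda\le\ell^2t/4,\qquad(Pt2^\ell)^C\le m.$$

Duplicate actions until each player has exactly $m$. This changes no entry of $T^r_0$ or $T^r_\epsilon$, since payoffs depend only on the total probability of the copies of each action. All payoffs are rationals of $O(\log m)$ bits, and the construction takes time polynomial in $m$. $\square$

## 7 Many Actions: Rounds and Running Time

A flip machine has no instruction for reading a bit, but branching supplies one. We consider alternating Turing machines that halt on every branch, have at most two successors per configuration, and use a binary work tape that is initially zero and whose ends they can detect.

**Lemma 9** *Fix such a Turing machine. Given a tape length $N$ and an input of length at most $N$, we can construct in time polynomial in $N$ a flip machine with $N$ bits and $O(N^2)$ locations whose start state survives forever if and only if the input is accepted. If the Turing machine is deterministic and runs for $R$ steps, the start state survives at least $R$ steps.*

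**Proof:** A single successor $p$ is expressed by the option $(p,p)$. For each cell $i$ and bit $\beta$, build a *checker*. It first flips bit $i$ if $\beta=1$. It then visits the other cells in order, with a choice of flipping or not flipping each. Finally it enters a guarded location, which has flip vector 0 and leads to itself. Entered with memory $z$, the checker survives forever exactly when $z_i=\beta$.

The memory holds the work tape, and a *main location* records the finite state and both head positions. An accepting main location leads to itself, and a rejecting one has no options. Any other main location has one option for each guess $\beta$ of the scanned bit. One branch of this option runs the checker, and the other performs a step of the Turing machine as if it had read $\beta$. An existential step offers a separate option for each successor, while a universal step pairs the successors in one option. Each successor flips the scanned bit if required, and enters its main location.

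Each state has finitely many moves, so it survives forever exactly when some move leads to two states that do. Induction backward from the halting configurations proves the first claim. Making only correct guesses proves the second. $\square$

We can now prove the main results. In both, $\epsilon_0$ is the constant of Lemma 8 and $c>0$ is a sufficiently small absolute constant.

**Theorem 10** *For all large $m$ and $m^{-c}\le\epsilon\le\epsilon_0$, there are an $m$-action game on $K_{2,3}$ and a pure pair $(w_0,v_0)$ such that $T_\epsilon^*(w_0,v_0)=0$, but*

$$T_0^r(w_0,v_0)=1\qquad\text{for all }r\le m^{c\log m/\epsilon^2}.$$

**Proof:** Take a deterministic machine that counts through all values of $N=\lfloor c_1\Lambda\rfloor$ bits and then rejects. It runs for at least $2^N-1$ steps. Apply Lemmas 9 and 8. $\square$

Thus table passing over all mixed strategies is slow at every tolerance between 0 and $\epsilon$. It is just as slow at tolerance $\epsilon$ on any set $\Gamma$ that satisfies the conclusion of Lemma 4, even one tailored to the game. The next theorem shows that abandoning message passing does not help.

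**Theorem 11** *Let $\epsilon(m)$ be rational, nonincreasing and computable in time polynomial in $m$. Suppose that $m^{-c}\le\epsilon(m)\le\epsilon_0$ and $\epsilon(2m)\ge\epsilon(m)/2$ for all large $m$. Then no deterministic Turing machine solves the $\epsilon(m)$-table problem for $m$-action games on $K_{2,3}$ in time $m^{c\log m/\epsilon(m)^2}$ times a polynomial in the input length.*

**Proof:** By the time hierarchy theorem (Hartmanis and Stearns 1965), some language $\mathcal L$ is decidable in deterministic time $2^{O(L)}$ on inputs of length $L$, but not in time $O(2^L)$. Every language decidable in deterministic time $2^{O(L)}$ is decidable in alternating space $O(L)$ (Chandra et al. 1981). After adding a clock and coding the tape in binary, we obtain a machine for $\mathcal L$ of the form used in Lemma 9, with $N=aL$ cells. Since $\mathcal L$ is fixed, the integer $a\ge1$ is an absolute constant.

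Given a long input, let $m$ be the least power of 2 with $c_1\Lambda(m)\ge aL$. The hypotheses give $\Lambda(m)\le16\Lambda(m/2)\le16aL/c_1$, and so $\log m=O(\sqrt L)$. Lemmas 9 and 8 produce an instance of the table problem in time $2^{O(\sqrt L)}$. It has $T_0^*(w_0,v_0)=1$ if the input is in $\mathcal L$, and $T^*_\epsilon(w_0,v_0)=0$ otherwise.

For $c\le c_1/(32a)$, an algorithm as in the statement would therefore decide $\mathcal L$ in time $2^{L/2+O(\sqrt L)}$. This contradicts the choice of $\mathcal L$. $\square$

Together with Section 4, this puts the deterministic complexity of the table problem on $K_{2,3}$ at $m^{\Theta(\log m/\epsilon^2)}$, for every $\epsilon(m)$ covered by Theorem 11. In particular, the problem has no polynomial-time algorithm at any constant tolerance $0<\epsilon\le\epsilon_0$.

It is instructive to compare the question that the tables are meant to relax: does a pure pair extend to an exact equilibrium, or to no $\epsilon$-Nash equilibrium at all? By the sampling argument of Lemma 4, that question has short certificates, so a superpolynomial lower bound for it would separate P from NP. For the relaxation computed by NashProp, such a bound holds outright.

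## Footnotes

[1] No attempt has been made to optimize constants. The many-action results are asymptotic, and do not predict behavior on games of the sizes used in experiments.
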